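# The Precision Limit of Recursive Reasoning in Minimax Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the level $k$ gradient play of Liu and Pavel, each player takes a gradient step against a prediction of the opponent's next move. Exact mutual prediction gives the semi-proximal point method (SPPM). Outside quadratic games, its step was known to be well defined only when the learning rate $\eta$ is small compared with the interaction between the players. We ask how well the players can know each other's next move when the interaction is unrestricted. The answer depends on a bound $\kappa$ on the variation of each player's own curvature.

A consistent prediction is guaranteed to exist exactly when $\eta\kappa<1$. It need not be unique, but any two agree to relative precision $9e^{-1/(\eta\kappa)}$, and this is sharp up to the constant factor. The same scale is a computational threshold. Above it, damped reasoning predicts the next move with a dimension-free number of gradients. Below it, every algorithm needs exponentially many queries in the dimension, even in strongly convex–strongly concave games whose equilibrium is easy to find. The ambiguity does not prevent learning: in convex–concave games, every SPPM trajectory converges at a rate and a learning rate that are independent of the interaction.

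## 1 Introduction

Many algorithms for minimax games stabilize learning by anticipating the opponent. Liu and Pavel [1] make this anticipation recursive. In their level $k$ gradient play (Lv.$k$ GP), a level $k$ agent takes a gradient step against the move of a level $k-1$ opponent. They prove that the recursion converges when $\eta<1/(2L)$, where $L$ bounds all blocks of the Hessian. The limit is SPPM, in which the two agents predict each other perfectly.

The appeal of SPPM lies outside this range. In bilinear and quadratic games, and near stationary points, the bounds of [1] improve as the interaction grows. In a general game, however, an SPPM step is a nonlinear fixed point problem. Once the interaction exceeds $1/\eta$, the problem need not be a contraction, and the "next move" that both agents are supposed to know may be undefined. We therefore ask:

> Under strong interaction, do level $\infty$ agents have a consistent view of each other's next move, and how precisely can that move be known?

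Our contributions are as follows. Results (i) and (ii), and the upper bound in (iii), need no convexity.

(i) A consistent step exists whenever $\eta\kappa<1$, for any interaction. The condition cannot be relaxed.

(ii) The worst-case relative distance between two consistent steps is $\Theta(e^{-1/(\eta\kappa)})$ in every dimension. The constant in the exponent is exact.

(iii) Relative precision $\varepsilon\ge 80e^{-1/(\eta\kappa)}$ is reached by $O((1+\eta L_\times)^2\log^3(80/\varepsilon))$ levels of damped reasoning, where $L_\times$ bounds the interaction. Precision $\varepsilon\le ce^{-1/(\eta\kappa)}$ requires $e^{\Omega(d)}$ queries, even with randomization and derivatives of all orders. Predicting one move can thus be exponentially harder than solving the game.

(iv) SPPM converges globally in convex–concave games, at a learning rate set by the players' own curvature alone. Competitive gradient descent (CGD), its Taylor approximation, does not.

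## 2 Related Works

The first line of related work implements an implicit step by iterating a contraction. The idea goes back to Nemirovski [2], and it underlies clairvoyant multiplicative weights [3], clairvoyant extra-gradient [4] and Lv.$k$ GP [1]. These analyses restrict $\eta$ by a Lipschitz constant that includes the interaction. So does the last-iterate analysis of extra-gradient by Golowich et al. [5]. Their treatment of the proximal point method, which is implicit in all variables, is the model for our Theorem 5.1.

The second line studies consistent anticipation. Schäfer and Anandkumar [6] introduced CGD, which is consistent for a local bilinear model, and proved local convergence that is robust to strong interaction. Willi et al. [7] showed that consistent update *functions* under opponent shaping need not be unique. Their equations differentiate through the opponent's update and differ from SPPM. We know of no earlier quantitative result on the ambiguity of the SPPM step, or on its complexity outside the contractive regime.

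The third line concerns fixed points. Hirsch, Papadimitriou and Vavasis [8] proved an exponential query lower bound by hiding a fixed point at the end of a long tube. Euclidean versions for Lipschitz maps appear in [9, 10]. Bernasconi et al. [11] give a smooth version with dimension-dependent derivative bounds, and deduce hardness of nonconvex–nonconcave min-max optimization. We need dimension-free bounds on two derivatives, so we prove a variant. It uses the tube idea of [8] and the random-direction technique of [12].

Finally, it is classical that bounds on $f_{xx}$ and $f_{yy}$ do not bound $f_{xy}$ [13], and that the failure is logarithmic, as in the example $xy\log(x^2+y^2)$ and in Zygmund's class [14]. We do not claim that phenomenon as new. Our results require its exact coefficient in every dimension, which we derive directly.

## 3 Preliminaries

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\log$ for the natural logarithm. The letters $c,C$ denote positive absolute constants, which may change between occurrences and never depend on the dimension. A *query* to a smooth map returns its value and all its derivatives at one point.

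### 3.2 Problem Definition

Consider $\min_{\theta\in\mathbb R^m}\max_{\phi\in\mathbb R^n}f(\theta,\phi)$. Write $\omega=(\theta,\phi)$ and $F=(\nabla_\theta f,-\nabla_\phi f)$. SPPM is the implicit update

$$\theta_{t+1}=\theta_t-\eta\nabla_\theta f(\theta_t,\phi_{t+1}),\qquad \phi_{t+1}=\phi_t+\eta\nabla_\phi f(\theta_{t+1},\phi_t).\tag{SPPM}$$

Fix the current state $\omega$. For a proposed move $w=(x,y)$, define

$$G(w)=\big(x+\eta\nabla_\theta f(\theta,\phi+y),\ \ y-\eta\nabla_\phi f(\theta+x,\phi)\big).$$

The set of *consistent steps* is $S(\omega)=\{w:G(w)=0\}$. Thus (SPPM) says that $\omega_{t+1}-\omega_t\in S(\omega_t)$. The reasoning phase of Lv.$k$ GP is $w^{(k)}=w^{(k-1)}-G(w^{(k-1)})$, with $w^{(0)}=0$.

**Assumption 3.1.** The function $f$ is $C^1$. There are symmetric matrices $A,B$ and a number $\kappa>0$ such that $\nabla_\theta f(\theta,\phi)-A\theta$ is $\kappa$-Lipschitz in $\theta$ for every $\phi$, and $\nabla_\phi f(\theta,\phi)-B\phi$ is $\kappa$-Lipschitz in $\phi$ for every $\theta$.

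Under the Lipschitz assumption of [1], we may take $\kappa=\max(L_{\theta\theta},L_{\phi\phi})$. If $f$ is convex–concave and $\ell$-smooth in each variable separately, we may take $\kappa=\ell/2$, with $A=\frac\ell2I$ and $B=-\frac\ell2I$.

The *interaction* $L_\times$ is the larger of the Lipschitz constants of $\nabla_\theta f$ in $\phi$ and of $\nabla_\phi f$ in $\theta$. Assumption 3.1 allows it to be infinite. If $\eta L_\times<1$, then $w\mapsto w-G(w)$ is a contraction and $S(\omega)$ is a single point.

## 4 Consistency of Level $\infty$ Reasoning

We first determine when the agents can agree at all.

**Theorem 4.1.** *Suppose Assumption 3.1 holds and $\eta\kappa<1$. Then $S(\omega)$ is nonempty for every $\omega$, and each $w\in S(\omega)$ satisfies $|w|\le\eta|F(\omega)|/(1-\eta\kappa)$. Whenever $\eta\kappa\ge1$, there is a smooth convex–concave game on $\mathbb R\times\mathbb R$ satisfying Assumption 3.1 with $S(0)=\emptyset$.*

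The two agents evaluate their gradients at different points. Their interaction terms therefore do not cancel, and $G$ need not be monotone. The next lemma shows that monotonicity can fail only at exponentially small scales.

**Lemma 4.1.** *Under Assumption 3.1, let $w\ne w'$ and $R\ge\frac12\max(|w+w'|,|w-w'|)$. Then*

$$\langle G(w)-G(w'),w-w'\rangle\ \ge\ |w-w'|^2\Big(1-\eta\kappa\log\frac{9R}{|w-w'|}\Big).$$

**Theorem 4.2.** *Let $\eta\kappa<1$.*

*(a) Under Assumption 3.1, all $w,w'\in S(\omega)$ satisfy*

$$|w-w'|\le 9\,e^{-1/(\eta\kappa)}\max(|w|,|w'|).$$

*(b) For every $d\ge1$, there is a smooth strongly convex–strongly concave game on $\mathbb R^d\times\mathbb R^d$ that satisfies Assumption 3.1 and $\eta L_\times\le1+C\eta\kappa$, and for which $S(0)$ contains a $d$-dimensional ball. This ball contains distinct points $w,w'$ with*

$$|w-w'|\ge c\,e^{-1/(\eta\kappa)}\max(|w|,|w'|).$$

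For example, take an $\ell$-smooth convex–concave game and $\eta=0.1/\ell$. All consistent steps agree to relative precision $2\times10^{-8}$, however strong the interaction. Yet no positive value of $\eta\kappa$ guarantees uniqueness. By (b), the ambiguity appears just beyond the contractive range $\eta L_\times<1$.

**Remark 4.1.** The zero-sum structure is essential. If both players minimize $-\theta\phi/\eta$, their own curvatures vanish. Consistency then means $x=\phi+y$ and $y=\theta+x$, which has either no solution or a whole line of solutions.

### 4.1 Algorithms for Predicting the SPPM Step

Call $\hat w$ an *$\varepsilon$-prediction* if $|\hat w-w|\le\varepsilon|w|$ for some $w\in S(\omega)$. Undamped reasoning already diverges in bilinear games when $\eta L_\times>1$. We therefore use the relaxed recursion

$$w^{(k)}=w^{(k-1)}-\gamma\,G(w^{(k-1)}),\qquad w^{(0)}=0.\tag{Damped Lv.$k$}$$

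Each agent now responds to an average of the opponent's lower-level responses, in the spirit of cognitive hierarchy models [15]. A level costs the same as in Lv.$k$ GP.

**Theorem 4.3.** *Suppose Assumption 3.1 holds, $L_\times<\infty$, and $80e^{-1/(\eta\kappa)}\le\varepsilon<1$. Put*

$$u=\log(80/\varepsilon),\qquad\lambda=1+\eta L_\times,\qquad\gamma=1/(u\lambda^2).$$

*Then $|w^{(k)}-w|\le\varepsilon|w|$ for every $w\in S(\omega)$ and every $k\ge2\lambda^2u^3$.*

The restriction on $\varepsilon$ is not caused by the choice of algorithm. It persists even if the algorithm may approximate any consistent step it likes.

**Theorem 4.4.** *Let $\eta\kappa<1$ and $d\ge1$. There is a distribution over smooth games on $\mathbb R^d\times\mathbb R^d$ with the following properties.*

*(a) Every game satisfies Assumption 3.1, $\eta L_\times\le1+C\eta\kappa$, and*

$$\kappa I\preceq\nabla_{\theta\theta}f\preceq3\kappa I,\qquad \kappa I\preceq-\nabla_{\phi\phi}f\preceq3\kappa I.$$

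*(b) If $\varepsilon\le ce^{-1/(\eta\kappa)}$, any randomized algorithm making at most $e^{d/3200}$ queries to $f$ outputs an $\varepsilon$-prediction at $\omega=0$ with probability at most $200e^{-d/1600}$.*

These games have condition number $O(1/(\eta\kappa))$. Extra-gradient therefore finds their equilibrium to relative precision $\varepsilon$ with $O((\eta\kappa)^{-1}\log(1/\varepsilon))$ gradients, in any dimension [16]. Table 1 compares the three tasks.

| Task | Relative precision | Queries |
|---|---|---|
| Find the equilibrium | any $\varepsilon$ | $O((\eta\kappa)^{-1}\log(1/\varepsilon))$ |
| Predict one SPPM step | $\varepsilon\ge80e^{-1/(\eta\kappa)}$ | $O(\log^3(80/\varepsilon))$ |
| Predict one SPPM step | $\varepsilon\le ce^{-1/(\eta\kappa)}$ | $e^{\Omega(d)}$ |

*Table 1: Query complexity on the games of Theorem 4.4.*

## 5 Convergence Property

Although the next move is ambiguous, every way of resolving the ambiguity leads to an equilibrium. The following theorem extends global convergence from the bilinear and quadratic games of [1] to convex–concave games.

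**Theorem 5.1.** *Let $f$ be $C^1$, convex–concave and $\ell$-smooth in each variable separately, with a saddle point $\omega^*$. Let $\eta\ell\le1$. Then SPPM trajectories exist from every starting point, and each of them satisfies*

$$|F(\omega_{t+1})|\le|F(\omega_t)|,\qquad |F(\omega_t)|\le\frac{|\omega_0-\omega^*|}{\eta\sqrt t}\quad(t\ge1),$$

*and converges to a saddle point. If $f$ is $\mu$-strongly convex–strongly concave, then also $|\omega_t-\omega^*|^2\le(1+\eta\mu)^{-t}|\omega_0-\omega^*|^2$.*

The rate is tight up to a factor $\sqrt e$. Indeed, for $f=b\theta\phi$ we have $|F(\omega_t)|=b(1+\eta^2b^2)^{-t/2}|\omega_0|$, and we may choose $b=1/(\eta\sqrt t)$.

CGD replaces the two gradients in (SPPM) by their first-order expansions at $\omega_t$ [1, 6]. It coincides with SPPM in quadratic games, but it does not inherit Theorem 5.1.

**Proposition 5.1.** *For all $\eta,\ell>0$ with $\eta\ell\le1$, there is a smooth game on $\mathbb R\times\mathbb R$ on which CGD diverges from some starting point. The game has $f_{\theta\theta},-f_{\phi\phi}\in[\ell/3,\ell]$, and each of its derivatives of order at least two is bounded.*

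## 6 Conclusion and Future Work

In a zero-sum game, level $\infty$ agents can know each other's next move to relative precision $\Theta(e^{-1/(\eta\kappa)})$. This one quantity measures both the ambiguity of the move and the limit of efficient prediction.

Our lower bounds are worst-case statements, and we have not optimized their constants or the iteration count in Theorem 4.3. Theorem 5.1 concerns exact steps. It also leaves open the range $1<\eta\ell<2$, where consistent steps exist but we do not know the threshold for global convergence.

## A Appendix

For statements about a single step, translate the current state to $0$. Adding $\frac12x^\top Ax+\frac12y^\top By$ to $f$ does not change $G$. This has two uses.

- In upper bounds we may assume $A=B=0$.
- An example with $A=B=0$ becomes convex–concave after adding $\frac\kappa2(|x|^2-|y|^2)$. After adding $\kappa(|x|^2-|y|^2)$ instead, it satisfies the curvature bounds of Theorem 4.4(a). Neither addition changes $S(0)$, $\kappa$ or $L_\times$.

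Put $P(y)=\nabla_xf(0,y)$ and $Q(x)=\nabla_yf(x,0)$, so that $G(x,y)=(x+\eta P(y),\,y-\eta Q(x))$. When $A=B=0$, every function $k(x)=f(x,y)-f(x,y')$ has a $2\kappa$-Lipschitz gradient. Hence

$$|k(a)-k(0)-\langle\nabla k(0),a\rangle|\le\kappa|a|^2,\tag{1}$$

and the same holds with the players exchanged.

### A.1 Proof of Theorem 4.1

Let $N=f(x,y)-f(x,0)-f(0,y)+f(0,0)$. By (1),

$$|N-\langle x,P(y)-P(0)\rangle|\le\kappa|x|^2,\qquad|N-\langle y,Q(x)-Q(0)\rangle|\le\kappa|y|^2.$$

Since $G(0)=\eta F(0)$, it follows that

$$\langle G(w),w\rangle\ge(1-\eta\kappa)|w|^2-\eta|F(0)||w|.$$

This proves the bound on consistent steps. It also shows that $\langle G(w),w\rangle>0$ on a large sphere, so $G$ has a zero by Brouwer's theorem.

For the converse, take $f(x,y)=h(x-y)$ with $h'(s)=\kappa\sqrt{1+s^2}$, so that $|h''|\le\kappa$. Consistency at $0$ means

$$x=-\eta\kappa\sqrt{1+y^2},\qquad y=-\eta\kappa\sqrt{1+x^2}.$$

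If $\eta\kappa\ge1$, this gives $|x|>|y|>|x|$, which is impossible. Adding $\frac\kappa2(x^2-y^2)$ makes the game convex–concave. ∎

### A.2 Proof of Lemma 4.1

Write $w=(x,y)$, $w'=(x',y')$, $w-w'=(a,b)$, $\frac12(w+w')=(\bar x,\bar y)$ and $\delta=|w-w'|$. For a center $z$, let $g(\sigma,\tau)=f(z+(\sigma a,\tau b))$ and

$$M_z(s)=\frac{g(s,s)-g(-s,s)-g(s,-s)+g(-s,-s)}{4s^2}.$$

This is the interaction in the directions $a,b$, averaged at scale $s$.

*Changing the scale.* Let $N(s)=4s^2M_z(s)$, and define the trapezoid errors

$$E_1(\tau)=sg_1(s,\tau)+sg_1(-s,\tau)-g(s,\tau)+g(-s,\tau)=\int_{-s}^s\sigma\,g_{11}(\sigma,\tau)\,d\sigma,$$

$$E_2(\sigma)=sg_2(\sigma,s)+sg_2(\sigma,-s)-g(\sigma,s)+g(\sigma,-s)=\int_{-s}^s\tau\,g_{22}(\sigma,\tau)\,d\tau.$$

Then $|E_1|\le\kappa|a|^2s^2$ and $|E_2|\le\kappa|b|^2s^2$. Differentiating $N$ gives

$$sN'-2N=E_1(s)-E_1(-s)+E_2(s)-E_2(-s).$$

Since $sM_z'=(sN'-2N)/(4s^2)$, we obtain

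$$|sM_z'(s)|\le\tfrac12\kappa\delta^2.\tag{2}$$

*Changing the center.* With $k(\xi)=f(\xi,sb)-f(\xi,-sb)$,

$$4s^2\big(M_{(\bar x,0)}(s)-M_0(s)\big)=\int_{-s}^s\langle\nabla k(\bar x+\sigma a)-\nabla k(\sigma a),a\rangle\,d\sigma.$$

The right side is at most $4s\kappa|\bar x||a|$ in absolute value. Combining this with the symmetric estimate and Cauchy–Schwarz gives

$$|M_{(\bar x,0)}(s)-M_{(0,\bar y)}(s)|\le\frac{\kappa(|\bar x||a|+|\bar y||b|)}{s}\le\frac{\kappa R\delta}{s}.\tag{3}$$

*The smallest scale.* With $k(\xi)=f(\xi,y)-f(\xi,y')$, we have $M_{(0,\bar y)}(\frac12)=k(\frac a2)-k(-\frac a2)$. By (1) and its symmetric version,

$$|M_{(0,\bar y)}(\tfrac12)-\langle a,P(y)-P(y')\rangle|\le\tfrac12\kappa|a|^2,\qquad |M_{(\bar x,0)}(\tfrac12)-\langle b,Q(x)-Q(x')\rangle|\le\tfrac12\kappa|b|^2.\tag{4}$$

Integrate (2) at both centers from $\frac12$ to $s=R/\delta\ge\frac12$, and apply (3) at that scale. Together with (4), this gives

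$$|\langle a,P(y)-P(y')\rangle-\langle b,Q(x)-Q(x')\rangle|\le\kappa\delta^2\Big(\frac32+\log\frac{2R}{\delta}\Big).$$

The lemma follows because $2e^{3/2}<9$. ∎

### A.3 A Bilinear Bump

All our remaining examples use a compactly supported function that has a large interaction near its center and bounded own curvature everywhere.

**Lemma A.1.** *For all $d\ge1$, $\Lambda>0$ and $\delta>0$, there is a smooth function $\Phi$ of $z=(x,y)\in\mathbb R^d\times\mathbb R^d$, vanishing for $|z|\ge2$, such that:*

*(a) $\|\nabla_{xx}\Phi\|\le1$, $\|\nabla_{yy}\Phi\|\le1$ and $\|\nabla_{xy}\Phi\|\le\Lambda+C$;*

*(b) $\Phi=\Lambda\langle x,y\rangle$ for $|z|\le r$, where $r=ce^{-\Lambda}\le\frac12$;*

*(c) $|\nabla_x\Phi(0,y)|\le(1+\delta)\Lambda|y|$ and $|\nabla_y\Phi(x,0)|\le(1+\delta)\Lambda|x|$.*

*Proof. Step 1: a scalar function.* Let

$$\psi(a,b)=ab\log\max(|a|,|b|)+\tfrac12\operatorname{sgn}(ab)\min(|a|,|b|)^2,\qquad\psi(0,0)=0.$$

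This function is symmetric and $C^1$, with

$$\psi_1(a,b)=\begin{cases}b\log|a|+b,&|a|\ge|b|,\\ b\log|b|+\operatorname{sgn}(b)|a|,&|a|\le|b|.\end{cases}$$

Thus $\psi_1$ is $1$-Lipschitz in $a$. It is absolutely continuous in $b$, with $\psi_{12}=1+\log\max(|a|,|b|)$. For $s>0$ we have $\psi(sa,sb)=s^2(\psi(a,b)+ab\log s)$.

*Step 2: all dimensions.* Let $g$ be a standard Gaussian vector in $\mathbb R^d$, let $k_0=\mathbb E[g_1^2\log|g_1|]$, and put

$$H(x,y)=\mathbb E\,\psi(\langle g,x\rangle,\langle g,y\rangle)-k_0\langle x,y\rangle.$$

The inequality $\mathbb E|\langle g,v\rangle\langle g,v'\rangle|\le|v||v'|$ shows that $\nabla_xH$ is $1$-Lipschitz in $x$. Likewise, $\nabla_yH$ is $1$-Lipschitz in $y$.

For $\frac12\le|z|\le2$, consider $\max(|\langle g,x\rangle|,|\langle g,y\rangle|)$. Every fixed moment of this variable and of its logarithm is bounded by an absolute constant. By Step 1 and Cauchy–Schwarz, $|H|$, $|\nabla H|$ and $\|\nabla_{xy}H\|$ are at most $C$ on this annulus.

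Put $t=\log|z|$ and $K=H-t\langle x,y\rangle$. By the scaling identity, $K$ is homogeneous of degree two. Consequently, away from the origin $\nabla K$ is locally Lipschitz, and

$$|K|\le C|z|^2,\qquad|\nabla K|\le C|z|,\qquad\|\nabla_{xy}H-tI\|\le C.$$

Rotation invariance of $g$ gives $\nabla_xH(0,y)=y\log|y|$. Hence $K(0,y)=0$ and $\nabla_xK(0,y)=0$, and symmetrically on $y=0$.

*Step 3: truncation.* Let $h:\mathbb R\to[0,1]$ be smooth and supported in $[-D,0]$, with $\int h=\Lambda$. Put $W(t)=\int_t^\infty h$ and

$$\Phi_0=W(t)\langle x,y\rangle-h(t)K.$$

This function vanishes for $|z|\ge1$, equals $\Lambda\langle x,y\rangle$ for $|z|\le e^{-D}$, and has a Lipschitz gradient. Use the product rule with $W'=-h$, $|\nabla t|=|z|^{-1}$ and $\|\nabla^2t\|\le|z|^{-2}$. Almost everywhere,

$$\nabla^2\Phi_0=(W+th)\,\nabla^2\langle x,y\rangle-h\,\nabla^2H+E,\qquad\|E\|\le C_1(|h'|+|h''|),$$

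where $C_1$ is absolute. The diagonal blocks of $\nabla^2\langle x,y\rangle$ vanish. So (a) holds almost everywhere for $\Phi_0$, provided that

$$C_1(|h'|+|h''|)\le1-h.\tag{5}$$

Also, $\nabla_x\Phi_0(0,y)=W(\log|y|)\,y$ with $0\le W\le\Lambda$, and symmetrically.

*Step 4: the weight.* Fix a smooth function $q$ with $q=0$ on $(-\infty,0]$, $0\le q'\le1$, $q'=1$ on $[1,\infty)$, and $|q''|\le2$. Choose an absolute $\beta>0$ with $C_1(2\beta+8\beta^2)\le1$. Set

$$\zeta(t)=1-e^{-q(-\beta t)},\qquad D=\Lambda+4/\beta,\qquad h_0(t)=\zeta(t)\,\zeta(-D-t).$$

We have $|\zeta'|\le\beta(1-\zeta)$ and $|\zeta''|\le3\beta^2(1-\zeta)$. Therefore $|h_0'|\le2\beta(1-h_0)$ and $|h_0''|\le8\beta^2(1-h_0)$, so $h_0$ satisfies (5). Moreover,

$$\int h_0\ge D-2\int_0^\infty e^{-q(\beta\tau)}\,d\tau\ge D-4/\beta=\Lambda.$$

Take $h=\Lambda h_0/\int h_0$. Multiplying by a factor at most one preserves (5).

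*Step 5: smoothing.* Let $r=e^{-D}/2$, and convolve $\Phi_0$ with a radial mollifier of radius $\rho\le r$. This preserves the Hessian bounds and fixes $\langle x,y\rangle$, which gives (a) and (b). Property (c) follows from (b) when $|y|\le r$. When $|y|>r$, it holds for small $\rho$, since the gradient changes uniformly by at most $\operatorname{Lip}(\nabla\Phi_0)\rho$. The same argument applies to $x$. ∎

### A.4 Proof of Theorem 4.2

For (a), apply Lemma 4.1 with $R=\max(|w|,|w'|)$. Its left side is zero, so $\eta\kappa\log(9R/|w-w'|)\ge1$.

For (b), take $\Phi$ from Lemma A.1 with $\Lambda=1/(\eta\kappa)$. Fix $p\in\mathbb R^d$ with $|p|=3$, and let

$$f(x,y)=\kappa\Phi(x-p,y)-\kappa\Phi(x,y-p)+\eta^{-1}\langle p,y-x\rangle.$$

The two bumps have disjoint supports. Hence Assumption 3.1 holds with $A=B=0$, and $\eta L_\times\le1+C\eta\kappa$.

The first bump vanishes near $x=0$ and the second near $y=0$. Writing $w=(p+u,p+v)$, consistency becomes

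$$u=\eta\kappa\nabla_x\Phi(0,v),\qquad v=\eta\kappa\nabla_y\Phi(u,0).$$

Every pair $u=v$ with $|v|\le r$ is a solution. Two opposite points of this ball are at distance $2\sqrt2\,r$ and have norm at most $6$. Finally, add $\kappa(|x|^2-|y|^2)$. ∎

### A.5 Proof of Theorem 4.3

Since $\varepsilon<1$, we have $\eta\kappa\le1/u<1$, so $S(\omega)$ is nonempty. Fix $w\in S(\omega)$, and put $a=|w|$ and $\delta_k=|w^{(k)}-w|$. Then $\delta_0=a$. If $a=0$, every iterate is $0$, so assume $a>0$. The map $G$ is $\lambda$-Lipschitz.

Suppose $\varepsilon a/2\le\delta_k\le a$. Apply Lemma 4.1 with $R=3a/2$. Since $\log(27/\varepsilon)\le u-1$,

$$\langle G(w^{(k)}),w^{(k)}-w\rangle\ge\delta_k^2\big(1-\eta\kappa\log(27/\varepsilon)\big)\ge\delta_k^2/u.$$

Consequently,

$$\delta_{k+1}^2\le(1-2\gamma/u+\gamma^2\lambda^2)\,\delta_k^2=\big(1-(u\lambda)^{-2}\big)\delta_k^2.$$

If instead $\delta_k\le\varepsilon a/2$, then $\delta_{k+1}\le(1+\gamma\lambda)\delta_k\le\varepsilon a$.

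Thus $\delta_k\le a$ for all $k$, and once $\delta_k\le\varepsilon a$ this remains true. Until that happens, $\delta_k^2\le a^2e^{-k/(u\lambda)^2}$. For $k\ge2\lambda^2u^3$, the right side is less than $\varepsilon^2a^2$. ∎

### A.6 Proof of Theorem 4.4

We first construct a hard fixed point problem with dimension-free derivative bounds.

**Lemma A.2.** *There is a distribution over smooth maps $T:\mathbb R^d\to\mathbb R^d$ that vanish for $|v|\ge\frac12$ and satisfy $|T|\le1$ and $\|DT\|,\|D^2T\|\le C$, with the following property. Any randomized algorithm making at most $e^{d/3200}$ queries outputs a point within $1/80$ of a fixed point with probability at most $200e^{-d/1600}$.*

*Proof. Step 1: a model curve.* Let $e_1,e_2,\dots$ be orthonormal. Consider the polygon that equals $se_1$ for $s\le1$ and interpolates linearly between the values $e_i$ at $s=i$. Convolve it with an even smooth probability density supported in $[-\frac14,\frac14]$, and call the result $\Gamma^0$.

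For $s\le\frac34$ we have $\Gamma^0(s)=se_1$. For $s\ge\frac54$, the point $\Gamma^0(s)$ is a convex combination of the at most three vectors $e_i$ with $|i-s|<\frac54$. In this range, increasing $s$ by one shifts the coordinates. We claim that

$$|\Gamma^0(s)-\Gamma^0(s')|\ge c\min(1,|s-s'|)\qquad(s,s'\ge-1),\tag{6}$$

$$|(1-\chi)\Gamma^0(s)+\chi(\Gamma^0)'(s)|\ge c\qquad(s\ge\tfrac12,\ 0\le\chi\le1).\tag{7}$$

The coordinates satisfy $\sum_ii\,\Gamma^0_i(s)=s$, so the curve is injective and its derivative never vanishes. This gives (6) for $|s-s'|\le4$, by compactness and shift invariance. For $|s-s'|>4$ the supports are disjoint, and one of the two points has norm at least $1/\sqrt3$.

For $s\ge\frac12$, the coordinate sum of $\Gamma^0$ is at least $\frac12$, and that of its derivative is nonnegative. So the vector in (7) is nonzero when $\chi<1$. It is also nonzero when $\chi=1$. Compactness and shift invariance give (7).

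*Step 2: a tube.* Call unit vectors $v_1,\dots,v_N\in\mathbb R^d$, with $N\ge5$, *admissible* if $|\langle v_i,v_j\rangle|\le\frac1{10}$ for $i\neq j$. For vectors with at most six nonzero coordinates, the map $e_i\mapsto v_i$ then changes squared norms by a factor in $[\frac12,\frac32]$.

Let $\Gamma$ be the image of $\Gamma^0$ on $[-1,N-1]$. It satisfies (6) and (7) with a new constant $c$. Also $|\Gamma|\le1$, $c\le|\Gamma'|\le2$, and each fixed derivative of $\Gamma$ is bounded by an absolute constant. For a small absolute $r_0\le\frac1{100}$, define

$$U_N=\{\Gamma(s)+n:\ -1<s<N-1,\ n\perp\Gamma'(s),\ |n|<r_0\}.$$

The representation $z=\Gamma(s)+n$ is unique. Indeed, by (6), two possible values of $s$ differ by at most $Cr_0$. Between them, the function $s\mapsto\langle z-\Gamma(s),\Gamma'(s)\rangle$ has derivative at most $-c^2/2$, so it has only one zero. By the implicit function theorem, $U_N$ is open and $s(z),n(z)$ are smooth, with first and second derivatives bounded by $C$.

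If $z\in U_N$ and $s\ge\frac54$, then $\langle z,\Gamma(s)\rangle\ge\frac16-r_0$. Therefore

$$\langle z,v_i\rangle>0.15\quad\text{for some $i$ with }|i-s|<\tfrac54.\tag{8}$$

*Step 3: the map.* Choose smooth functions as follows.

- $\vartheta_N$ takes values in $[0,1]$, is supported in $[-\frac12,N-2]$, and equals $1$ on $[0,N-3]$. Its two transition profiles do not depend on $N$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[0,r_0^2/4]$, and vanishes on $[r_0^2/2,\infty)$.
- $\alpha$ takes values in $[-1,1]$, has $\alpha(0)=1$, and equals $-1$ on $[r_0^2/4,\infty)$.

Put $T_N=0$ outside $U_N$, and on $U_N$ put

$$T_N(z)=\vartheta_N(s)\,\chi(|n|^2)\,\big[\Gamma(s)+\alpha(|n|^2)\Gamma'(s)\big].$$

This map is smooth and vanishes for $|z|\ge1.01$. It satisfies $|T_N|\le3$, and its first two derivatives are bounded by $C$. If the vectors are not admissible, set $T_N=0$.

For admissible vectors, every fixed point lies in $U_N$, because $0\in U_N$. We show that it has $s>N-3$.

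- If $s\le\frac12$, then $T_N(z)$ is parallel to $v_1$. Thus $n=0$ and $s=\vartheta_N(s)(s+1)$. This is impossible both for $s<0$ and for $s\ge0$.
- If $\frac12\le s\le N-3$, then $n+(1-\chi)\Gamma=\chi\alpha\Gamma'$. When $\chi=1$, orthogonality forces $n=0$ and $\alpha=0$, contradicting $\alpha(0)=1$. When $\chi<1$, we have $\alpha=-1$. Then $|(1-\chi)\Gamma+\chi\Gamma'|=|n|<r_0$, which contradicts (7) for small $r_0$.

*Step 4: locality.* Let $v_1,\dots,v_N$ be admissible, and let $T_K$ be built from the first $K$ vectors. Suppose that $0\le k\le K-5$, $K\le N$, and $\langle z,v_j\rangle\le0.1$ for all $j>k$. Then $T_N=T_K$ near $z$.

To see this, take $z'$ within $0.05$ of $z$. If $z'\in U_N$, then (8) gives $s<k+\frac54<K-3$, where the two definitions agree. If $z'\notin U_N$, both maps vanish, because $U_K\subseteq U_N$. The two maps also agree near every $z$ with $|z|>2$.

*Step 5: the lower bound.* Let $q=\lfloor e^{d/3200}\rfloor$ and $N=5q+5$. Draw the $v_i$ independently and uniformly from the unit sphere.

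Consider an auxiliary run in which query number $t$ is answered by $T_{5t}$. Denote its queries by $z_1,\dots,z_q$ and its output by $z_{q+1}$. Then $z_t$ is independent of $v_j$ for $j>5(t-1)$.

Call the draw *bad* if it is not admissible, or if $|z_t|\le2$ and $\langle z_t,v_j\rangle>0.1$ for some $t\le q+1$ and $j>5(t-1)$. For a fixed unit vector $e$, the spherical cap bound is $\Pr(\langle e,v_j\rangle\ge\tau)\le e^{-d\tau^2/2}$. Hence

$$\Pr(\text{bad})\le2N^2e^{-d/800}\le200e^{-d/1600}.$$

If the draw is not bad, Step 4 and induction show that the auxiliary run equals the true run on $T_N$. By Step 3 and (8), every fixed point $z^*$ has $|z^*|\le1.01$ and $\langle z^*,v_i\rangle>0.15$ for some $i>5q$. The output has either norm greater than $2$ or inner product at most $0.1$ with $v_i$. It is therefore more than $0.05$ from $z^*$.

The rescaled map $T(v)=T_N(4v)/4$ proves the lemma. ∎

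*Embedding the map in one step.* Draw $T$ from Lemma A.2. Let $\Psi(x,v)=\xi(|x|^2)\langle x,T(v)\rangle$, where $\xi$ is a fixed smooth cutoff with $\xi(0)=1$ that vanishes on $[\frac14,\infty)$. Then $\Psi$ is supported in the unit ball, and $\|\nabla^2\Psi\|\le1/\sigma$ for an absolute $\sigma\in(0,1]$.

Put $\nu=\sigma\eta\kappa<1$, and choose $\delta>0$ with $(1-\nu)(1+\delta)^2<1$. Take $\Phi$ and $r$ from Lemma A.1, with this $\delta$ and $\Lambda=1/(\eta\kappa)$. For a fixed $p$ with $|p|=3$, define

$$f(x,y)=\kappa\Phi(x-p,y)-(1-\nu)\kappa\Phi(x,y-p)-\sigma\kappa r^2\,\Psi\Big(\frac xr,\frac{y-p}r\Big)+\eta^{-1}\langle p,y-x\rangle.$$

The third term is supported in the ball of radius $r$ about $(0,p)$. On that ball, the other terms have zero own curvature. Therefore Assumption 3.1 holds with $A=B=0$, and $\eta L_\times\le1+C\eta\kappa$. Adding $\kappa(|x|^2-|y|^2)$ gives (a) without changing $S(0)$.

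Writing $w=(p+u,p+v)$, consistency at $0$ becomes

$$u=(1-\nu)\eta\kappa\nabla_x\Phi(0,v)+\nu rT(v/r),\qquad v=\eta\kappa\nabla_y\Phi(u,0).$$

If $|v|>r$, then $T(v/r)=0$. Lemma A.1(c) gives $|v|\le(1-\nu)(1+\delta)^2|v|$, which is impossible.

If $|v|\le r$, then $u=(1-\nu)v+\nu rT(v/r)$, so $|u|\le r$. The second equation gives $v=u$, and the first then gives $T(v/r)=v/r$.

Thus every consistent step has the form $(p+rv^*,p+rv^*)$ with $T(v^*)=v^*$, and has norm at most $6$. If $(\hat x,\hat y)$ is an $\varepsilon$-prediction and $\varepsilon\le r/480$, then $(\hat y-p)/r$ lies within $1/80$ of a fixed point of $T$. A query to $f$ at $(x,y)$ is answered by one query to $T$ at $(y-p)/r$. Since $r=ce^{-1/(\eta\kappa)}$, Lemma A.2 proves (b). ∎

### A.7 Proof of Theorem 5.1

Trajectories exist by Theorem 4.1, because $\eta\kappa=\eta\ell/2<1$. Consider one step $\omega\to\omega'$, and write

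$$Z=\big(\nabla_\theta f(\theta,\phi'),-\nabla_\phi f(\theta',\phi)\big),\qquad\omega'=\omega-\eta Z,\qquad F'=F(\omega').$$

A convex $(1/\eta)$-smooth function $h$ satisfies, for all $a,a',\tilde a$,

$$h(a')-h(\tilde a)\le\langle\nabla h(a'),a'-a\rangle+\langle\nabla h(a),a-\tilde a\rangle-\tfrac\eta2|\nabla h(a')-\nabla h(a)|^2.$$

This is the sum of the standard cocoercivity inequality between $a$ and $a'$ and the convexity inequality between $a$ and $\tilde a$. Apply it to $f(\cdot,\phi')$ and to $-f(\theta',\cdot)$, and add. For every $\tilde\omega=(\tilde\theta,\tilde\phi)$,

$$f(\theta',\tilde\phi)-f(\tilde\theta,\phi')\le\langle Z,\omega-\tilde\omega\rangle-\tfrac\eta2\big(|F'|^2+|Z|^2\big).\tag{9}$$

First take $\tilde\omega=\omega$. By convexity and concavity, the left side is at least

$$-\eta\langle F(\omega),Z\rangle\ge-\tfrac\eta2\big(|F(\omega)|^2+|Z|^2\big).$$

Hence $|F'|\le|F(\omega)|$.

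Next take $\tilde\omega=\omega^*$. The left side of (9) is at least $\frac\mu2|\omega'-\omega^*|^2$, with $\mu=0$ in the merely convex–concave case. Expanding $|\omega-\eta Z-\omega^*|^2$ gives

$$(1+\eta\mu)|\omega'-\omega^*|^2\le|\omega-\omega^*|^2-\eta^2|F'|^2.$$

This proves the linear rate. Summing over the steps and using the monotonicity of $|F(\omega_t)|$ gives $t\eta^2|F(\omega_t)|^2\le|\omega_0-\omega^*|^2$.

The trajectory is bounded, and each cluster point is a zero of $F$, hence a saddle point. The distance to that saddle point is nonincreasing, so the whole trajectory converges to it. ∎

### A.8 Proof of Proposition 5.1

Let $f_0=\frac\ell3(\theta^2-\phi^2)+\frac2\eta\theta\phi$. On $f_0$, gradient descent-ascent with learning rate $\eta$ multiplies the norm by $\sqrt{(1-2\eta\ell/3)^2+4}\ge2$ at each step. Let $z_t$ be its trajectory from a point of norm $5$. The balls of radius $2$ about the points $z_t$ are pairwise disjoint.

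Take $\Phi$ from Lemma A.1 with $d=1$ and $\Lambda=6/(\eta\ell)$, and put

$$f=f_0-\frac\ell3\sum_{t\ge0}\Phi(\cdot-z_t).$$

The stated derivative bounds hold, and the origin remains the saddle point. At each $z_t$, we have $\nabla f=\nabla f_0$ and $f_{\theta\phi}=0$. Where the mixed derivative vanishes, a CGD step equals a gradient descent-ascent step. Thus CGD on $f$ follows the divergent sequence $z_t$. ∎
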